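\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{Optimal Convergence of a Discrepancy Principle under White Noise without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear ill-posed equation whose data are corrupted by white noise, that is, by noise with mean zero and identity covariance. The known proofs of optimal adaptive rates for the discrepancy principle need independent noise coefficients in addition. We introduce a discrepancy principle which does not, and we determine what the lack of independence costs. For exponentially ill-posed problems it costs nothing, not even in the constant. For polynomially ill-posed problems the squared noise level must be multiplied by a logarithm. We find the exact constant in front of this logarithm, and a series test gives the loss under any further moment condition. If the squared coefficients obey the law of large numbers, our method has no loss and comes arbitrarily close to Pinsker's constant. For an arbitrary compact operator and a fixed noise level, we characterize up to a factor of at most two the concave error bounds that can be guaranteed under all white noises.
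\end{abstract}

\section{Introduction}

Throughout, $\X$ and $\Y$ are real Hilbert spaces of infinite dimension, and $K:\X\to\Y$ is compact and injective with dense range. The task is to recover $\hat x\in\X$ from
$$y^\delta=K\hat x+\delta Z,$$
where the noise level $\delta>0$ is known and $Z$ is white noise:
\begin{equation}\label{white}
\E[(Z,y)]=0\quad\mbox{and}\quad\E[(Z,y)(Z,y')]=(y,y')\qquad\mbox{for all }y,y'\in\Y.
\end{equation}
In terms of the singular value decomposition $(\sigma_j,u_j,v_j)$ of $K$, with $\sigma_1\ge\sigma_2\ge\dots>0$, we observe
$$y_j=\hat y_j+\delta Z_j,\qquad \hat y_j:=\sigma_j\hat x_j,\quad \hat x_j:=(\hat x,v_j),\quad Z_j:=(Z,u_j).$$
Condition \eqref{white} says precisely that the $Z_j$ are centered and uncorrelated with variance one. A \emph{method} is a family of measurable maps $T_\delta:\R^\N\to\X$, which we apply to the sequence $(y_j)$.

The two standard cases are polynomially ill-posed problems, $\sigma_j^2=j^{-q}$, with H\"older source conditions, and exponentially ill-posed problems, $\sigma_j^2=e^{-aj}$, with logarithmic source conditions. The respective source sets are
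$$\X_{\nu,\rho}:=\Big\{x:\sum_j j^{\nu q}(x,v_j)^2\le\rho^2\Big\},\qquad \X^{\log}_{p,\rho}:=\Big\{x:\sum_j (aj)^{p}(x,v_j)^2\le\rho^2\Big\},$$
where all parameters are positive. We abbreviate
\begin{equation}\label{rate}
\gamma:=\frac1{(\nu+1)q+1},\qquad \theta:=\nu q\gamma=1-(q+1)\gamma,\qquad R_\nu(\rho,\varepsilon):=\rho^{1-\theta}\varepsilon^\theta.
\end{equation}

Jahn \cite{J21} proposed to use spectral cut-off with the truncation level
$$k^\delta_{dp}:=\max_{m\in\N}\ \min\Big\{0\le k\le m:\sum_{j=k+1}^m y_j^2\le\tau^2m\delta^2\Big\},\qquad\tau>1.$$
His Theorems 2.3 and 2.5 bound the error by $L_{\tau,\nu,q}R_\nu(\rho,\delta)$ on $\X_{\nu,\rho}$, with a constant $L_{\tau,\nu,q}>3$, and by $(1+o(1))\rho(\log(\rho^2/\delta^2))^{-p/2}$ on $\X^{\log}_{p,\rho}$. Both bounds hold with a probability that tends to one as $\delta/\rho\to0$.

These theorems are formulated under \eqref{white}, but their proof takes the $Z_j$ to be i.i.d.\ (see \cite[Proposition 3.1]{J21}), and some such assumption is needed. For example, put $Z_j=\epsilon_jG_i$ for $2^{i-1}\le j<2^i$, with random signs $\epsilon_j$ and standard Gaussian variables $G_i$, all independent. This is white noise with standard Gaussian coefficients. Since $\limsup_iG_i^2=\infty$, the choices $m=2^i-1$ show that $k_{dp}^\delta=\infty$ almost surely, for all $\hat x$, $\delta$ and $\tau$. This paper determines what can be achieved under \eqref{white} alone.

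Our building block is the following rule. Take $B\subset\N$ and summable weights $w_j\ge0$, $j\in B$. For $\mu\ge0$ let
\begin{equation}\label{disc}
r_j(\mu):=(1-\mu w_j\sigma_j^2)_+,\qquad D(\mu):=\sum_{j\in B}w_jr_j(\mu)y_j^2,
\end{equation}
and set
\begin{equation}\label{rule}
\mu^\delta:=\min\{\mu\ge0:D(\mu)\le\delta^2\},\qquad x^\delta_{B,w}:=\sum_{j\in B}\big(1-r_j(\mu^\delta)\big)\frac{y_j}{\sigma_j}v_j.
\end{equation}
The residual has the coefficients $r_j(\mu)y_j$. Thus $D(\mu)$ is the weighted product of the residual with the data, whereas the classical principle uses the product of the residual with itself. With this choice the noise cancels from the error estimate (Proposition \ref{central}).

We apply \eqref{rule} either once, with $B=\N$, or on geometrically growing blocks. For the second variant fix $\tau>1$ and a nondecreasing function $\ell:[1,\infty)\to[1,\infty)$ with $\sup_t\ell(2t)/\ell(t)<\infty$. Let $B_i:=\{j\in\N:\tau^{i-1}\le j<\tau^i\}$ and $n_i:=|B_i|$, discarding the finitely many empty blocks. Put
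\begin{equation}\label{switch}
\kappa_i:=\begin{cases}\tau^2&\mbox{if }\ \limsup_{l\to\infty}n_l^{-1}\sum_{j\in B_l}y_j^2<\tau^2\delta^2,\\ \tau^2\ell(i)&\mbox{otherwise,}\end{cases}
\end{equation}
and
\begin{equation}\label{block}
w_j:=\frac1{\kappa_in_i}\quad(j\in B_i),\qquad x^\delta:=\sum_i x^\delta_{B_i,w}.
\end{equation}
The function $\ell$ is matched to the moments of the noise. Let $\Psi:[0,\infty)\to[0,\infty)$ be convex with $\Psi(0)=0$ and $\Psi(t)>0$ for $t>0$, and let $\mathcal Z_\Psi$ be the class of white noises with $\sup_j\E\Psi(Z_j^2)<\infty$. We will require
\begin{equation}\label{test}
Z\in\mathcal Z_\Psi\qquad\mbox{and}\qquad\sum_{i=1}^\infty\frac1{\Psi(\ell(i))}<\infty.
\end{equation}
With $\Psi(t)=t$ and, say, $\ell(t)=t\log^2(e+t)$, \emph{every} white noise satisfies \eqref{test}.

The single estimator $x^\delta$ has all the convergence properties proved in \cite{J21} for i.i.d.\ noise, and it comes arbitrarily close to the optimal constant in the polynomial case. Without independence it keeps the exponential rate and loses a factor $\ell$ in the polynomial one (Theorems \ref{conv}, \ref{poly} and \ref{expo}). No method loses less (Theorem \ref{lower}). The variant with $B=\N$ yields sharp results at a fixed confidence level (Theorems \ref{kraft} and \ref{exact}).

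When the source set is known, dependence is harmless, because the mean squared error of a linear method involves only the covariance of the noise; see \cite{BHMR}. The adaptive results without loss that we know of all assume more. For Gaussian noise there are the optimally tuned balancing principle \cite{LW}, early stopping \cite{BHR} and the blockwise Stein rule \cite{CT}, which attains Pinsker's constant \cite{Pin}. Dependent observations have been treated under mixing conditions, e.g.\ in \cite{AJ}. The successors of \cite{J21} provide oracle inequalities \cite{J22a}, other filters and general source conditions \cite{J22b}, and a rule that is free of the noise level \cite{J22c}. They require all $(Z,y)$ with $\|y\|=1$ to have the same law, and they rest on the same i.i.d.\ argument. Dependent noise under mere moment conditions is considered in \cite{MS}, for signal detection with known smoothness.

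Several of our ingredients have precedents. Weighted residuals were used under white noise in \cite{BM12,LM}. Summable weights and Markov's inequality turn white noise into weakly bounded noise as studied in \cite{ELN,BM10}, and rates with some logarithmic loss are to be expected from this reduction alone. The filter $\min(1,\mu\sigma^2)$ appears with an a priori parameter in \cite{Tau}. For Tikhonov regularization, the product of residual and data is the quantity used in a damped Morozov principle \cite{Kun}. If $\sigma_j$ is constant on $B_i$, then $x^\delta_{B_i,w}$ is a penalized Stein estimator as in \cite{CT}. Summability conditions of Kraft type are familiar as sufficient conditions in model selection \cite{BBM}. A logarithmic price for adaptation, with a constant coming from optimal recovery, is known from pointwise estimation in Gaussian noise \cite{Lep,LS}. To our knowledge, the sharp bounds for the rule \eqref{rule} under \eqref{white} and the matching lower bounds are new.

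\begin{remark}
The rule \eqref{rule} is well defined. Almost surely $D(0)<\infty$, and by dominated convergence $D$ is continuous and decreases to zero. Moreover $\|x^\delta_{B,w}\|^2\le\mu^\delta D(0)$. Under \eqref{test} only finitely many summands in \eqref{block} are nonzero, almost surely (Proposition \ref{blocks}). Wherever one of these finiteness properties fails, we set the estimator to zero.

Like $k^\delta_{dp}$, the test in \eqref{switch} involves all coefficients. It serves only to avoid a loss for well-behaved noise. With $\kappa_i=\tau^2\ell(i)$ throughout, Theorems \ref{conv}, \ref{poly}(b) and \ref{expo} remain true with the same proofs. The method in Theorem \ref{exact} uses an explicit finite number of coefficients.
\end{remark}

\section{Main Results}

We begin with convergence for a general operator.

\begin{theorem}\label{conv}
Assume \eqref{test}. For every $\hat x\in\X$ and $\varepsilon>0$ we have $\PP(\|x^\delta-\hat x\|\le\varepsilon)\to1$ as $\delta\to0$.
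\end{theorem}

Next we treat polynomially ill-posed problems. Let
$$P_{\nu,q}^2:=\frac{((\nu+1)q+1)^{1-\theta}}{q+1}\Big(\frac{\nu q}{\nu q+2q+2}\Big)^\theta.$$
For Gaussian noise, $P_{\nu,q}R_\nu(\rho,\delta)$ is asymptotically the minimax root mean squared error on $\X_{\nu,\rho}$; see \cite{Pin,CT}. For general noise the relevant rate is
$$R_{\nu}^\ell(\rho,\delta):=R_\nu\Big(\rho,\delta\sqrt{\ell(\log(\rho/\delta))}\Big),\qquad \rho/\delta\ge e.$$

\begin{theorem}\label{poly}
Let $\sigma_j^2=j^{-q}$ and $\nu>0$, and assume \eqref{test}.

(a) Suppose that $m^{-1}\sum_{j\le m}Z_j^2\to1$ almost surely. Then
$$\inf_{\hat x\in\X_{\nu,\rho}}\PP\big(\|x^\delta-\hat x\|\le c_\tau P_{\nu,q}R_\nu(\rho,\delta)\big)\to1\qquad\mbox{as }\delta/\rho\to0,$$
where $c_\tau^2:=\tau^{2q+2}(\tau^3+2-\tau^{-q}-\tau^{-2})$ tends to $1$ as $\tau\searrow1$.

(b) Without any assumption on the dependence, there is $C=C(\tau,\ell,\nu,q)$ such that
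$$\inf_{\hat x\in\X_{\nu,\rho}}\PP\big(\|x^\delta-\hat x\|\le CR^\ell_\nu(\rho,\delta)\big)\to1\qquad\mbox{as }\delta/\rho\to0.$$
\end{theorem}

Part (a) covers i.i.d.\ coefficients and, more generally, stationary ergodic ones, so it gives the rate of \cite[Theorem 2.3]{J21}. It is included to show that our estimator gives up nothing in that case. The loss in part (b) is unavoidable, even for one fixed noise distribution which the method is allowed to know.

\begin{theorem}\label{lower}
Let $\sigma_j^2=j^{-q}$.

(a) Suppose that $\sum_i1/\Psi(c\ell(i))=\infty$ for every $c\ge1$. Then there is $Z\in\mathcal Z_\Psi$ such that, for every method and all $\nu,C,\delta>0$,
$$\liminf_{\rho\to\infty}\ \inf_{\hat x\in\X_{\nu,\rho}}\PP\big(\|T_\delta(y^\delta)-\hat x\|\le CR^\ell_\nu(\rho,\delta)\big)=0.$$

(b) Suppose that $\Psi(c\ell(i))=o(i)$ for every $c\ge1$. Then there is $Z\in\mathcal Z_\Psi$ such that, for every method, all $C>0$ and all $0<\nu_0<\nu_1$,
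$$\limsup_{\delta\to0}\ \inf_{\nu\in[\nu_0,\nu_1]}\ \inf_{\hat x\in\X_{\nu,1}}\PP\big(\|T_\delta(y^\delta)-\hat x\|\le CR^\ell_\nu(1,\delta)\big)\le\frac12.$$
\end{theorem}

Multiplying $\ell$ by a constant does not change the order of $R^\ell_\nu$. Hence Theorems \ref{poly}(b) and \ref{lower}(a) give a complete answer in the regime $\delta/\rho\to0$ of \cite{J21}:
\begin{quote}
\emph{The rate $R^\ell_\nu$ is adaptively attainable for every $Z\in\mathcal Z_\Psi$ if and only if $\sum_i1/\Psi(c\ell(i))<\infty$ for some $c\ge1$.}
\end{quote}
Write $\Lambda=\log(\rho/\delta)$. Under \eqref{white} alone, $\delta^2$ can be replaced by $\delta^2\Lambda(\log\Lambda)^{1+\varepsilon}$ but not by $\delta^2\Lambda\log\Lambda$. If the moments of order $2s$ are bounded, $s\ge1$, these two factors are raised to the power $1/s$. For sub-Gaussian coefficients the factor is of the exact order $\log\Lambda$. A bounded $\ell$ fails for every $\Psi$. So, if independence is dropped, no moment condition of this type allows any method to retain the rate of \cite[Theorem 2.3]{J21}.

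For exponentially ill-posed problems, in contrast, the conclusion of \cite[Theorem 2.5]{J21} extends to all white noises.

\begin{theorem}\label{expo}
Let $\sigma_j^2=e^{-aj}$ and assume \eqref{test}. For all $p,\eta>0$,
$$\inf_{\hat x\in\X^{\log}_{p,\rho}}\PP\Big(\|x^\delta-\hat x\|\le(1+\eta)\rho\big(\log(\rho^2/\delta^2)\big)^{-p/2}\Big)\to1\qquad\mbox{as }\delta/\rho\to0.$$
\end{theorem}

The factor $1+\eta$ cannot be replaced by a number below one. Indeed, for $k=\lceil a^{-1}\log(\rho^2/\delta^2)\rceil$ and Gaussian noise, the total variation distance between the laws of the data for $\hat x=\pm\rho(ak)^{-p/2}v_k$ tends to zero.

We now fix $\delta$ and a confidence level $1-\alpha\in(0,1)$, and let $K$ be arbitrary. A \emph{concave error bound} is a concave function $\Phi$ from the nonnegative summable sequences to $[0,\infty]$ which is nondecreasing in the coordinatewise order and satisfies $\Phi(0)=0$. We evaluate it at $\hat x^2:=(\hat x_j^2)_j$. Examples are the squared rates $R_\nu(\rho,\varepsilon)^2$ with $\rho^2=\sum_jj^{\nu q}\hat x_j^2$, the oracle bounds in Remark \ref{oracle}, and any infimum of such functions. With the unit sequences $e_j$, put
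\begin{equation}\label{weights}
s_j:=\sup\{s\ge0:\Phi(se_j)\ge s\}\in[0,\infty],\qquad w_j:=\frac{\delta^2}{\sigma_j^2s_j}\in[0,\infty].
\end{equation}

\begin{theorem}\label{kraft}
Let $\Phi$ be a concave error bound and define $w$ by \eqref{weights}.

(a) If $\sum_jw_j\le\alpha$, then for every $\hat x\in\X$, every white noise and every $\eta>0$,
\begin{align*}
\PP\big(\|x^\delta_{\N,w}-\hat x\|^2\le4\Phi(\hat x^2)\big)&\ge1-\alpha,\\
\PP\big(\|x^\delta_{\N,w}-\hat x\|^2\le(1+\eta)^2\Phi(\hat x^2)\big)&\ge1-\alpha-\eta^{-2}\max_jw_j.
\end{align*}

(b) If $\sum_jw_j>\alpha$, then for every method there are $\hat x\in\X$ and a white noise with
$$\PP\big(\|T_\delta(y^\delta)-\hat x\|^2\le\Phi(\hat x^2)\big)<1-\alpha.$$
\end{theorem}

Thus, whenever some method guarantees a concave error bound under all white noises, the discrepancy principle \eqref{rule} guarantees it up to a factor two in the error. The factor is close to one when the individual weights are small.

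\begin{remark}\label{oracle}
Let $0=t_0<t_1\le t_2\le\dots$ and $\Phi(\hat x^2)=\inf_{k\ge0}(t_k+\sum_{j>k}\hat x_j^2)$. Then $s_j=t_j$. Put $V_k:=\sigma_1^2\sum_{j\le k}\sigma_j^{-2}$, so that $\delta^2\sigma_1^{-2}V_k$ is the variance of spectral cut-off. The series $\sum_k(V_k-V_{k-1})/V_k$ diverges, whereas $\sum_k(V_k-V_{k-1})/(V_k\log^2(eV_k))\le2$. Hence, for every operator, no constant multiple of the variance is admissible as $t_k$, but $2\alpha^{-1}\log^2(eV_k)$ times the variance is.
\end{remark}

Finally, we determine the exact constant for polynomially ill-posed problems, with $\rho$ fixed and $\delta\to0$. For $\Gamma>0$ consider the property
\begin{equation}\label{property}
\limsup_{\delta\to0}\ \sup_Z\ \sup_{\hat x\in\X_{\nu,\rho}}\PP\Big(\|T_\delta(y^\delta)-\hat x\|>R_\nu\big(\rho,\delta\sqrt{\Gamma\log(1/\delta)}\big)\Big)\le\alpha,
\end{equation}
where $Z$ runs through all white noises.

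\begin{theorem}\label{exact}
Let $\sigma_j^2=j^{-q}$, $\alpha\in(0,1)$ and $\Gamma_*:=\dfrac{2}{(q+1)\alpha}$.

(a) Let $w_j:=(j\Gamma_*\log(1/\delta))^{-1}$ for $j\le\delta^{-2/(q+1)}$, and $w_j:=0$ otherwise. Then $x^\delta_{\N,w}$ satisfies \eqref{property} for all $\Gamma>\Gamma_*$ and all $\nu,\rho>0$.

(b) If $\Gamma<\Gamma_*$, then no method satisfies \eqref{property} for $\rho=1$ and all $\nu>0$.
\end{theorem}

All proofs are given in Section \ref{sec:proofs}.

\section{Proofs}\label{sec:proofs}

The upper bounds rest on a deterministic estimate for the rule \eqref{rule}. We write $z_j:=\delta Z_j$, denote by $P_B$ the orthogonal projection onto the closed span of $\{v_j:j\in B\}$, and let
$$U(\mu):=\sum_{j\in B}w_jr_j(\mu)\hat y_j^2.$$

\begin{proposition}\label{central}
If $\sum_{j\in B}w_jZ_j^2\le1$, then
\begin{equation}\label{key}
\|x^\delta_{B,w}-P_B\hat x\|^2\le\sum_{j\in B}r_j(\mu^\delta)\hat x_j^2\qquad\mbox{and}\qquad U(\mu^\delta)\le4\delta^2.
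\end{equation}
In any case,
\begin{equation}\label{crude}
\sum_{j\in B}w_j\sigma_j^2(x^\delta_{B,w}-\hat x,v_j)^2\le2\delta^2\Big(1+\sum_{j\in B}w_jZ_j^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\mu=\mu^\delta$, $r_j=r_j(\mu)$ and $\lambda_j=1-r_j$. Expanding the squares gives the identity
$$(\lambda_jy_j-\hat y_j)^2=\lambda_jz_j^2-\lambda_jr_jy_j^2+r_j\hat y_j^2.$$
We have $\lambda_j/\sigma_j^2\le\mu w_j$, with equality whenever $r_j>0$. Dividing the identity by $\sigma_j^2$ and summing, we obtain
$$\|x^\delta_{B,w}-P_B\hat x\|^2\le\mu\Big(\sum_{j\in B}w_jz_j^2-D(\mu)\Big)+\sum_{j\in B}r_j\hat x_j^2.$$
Either $\mu=0$, or $D(\mu)=\delta^2\ge\sum_Bw_jz_j^2$. This proves the first inequality in \eqref{key}. The triangle inequality gives $U(\mu)^{1/2}\le D(\mu)^{1/2}+(\sum_Bw_jr_jz_j^2)^{1/2}\le2\delta$, which is the second. Finally, \eqref{crude} follows from $(\lambda_jy_j-\hat y_j)^2=(z_j-r_jy_j)^2\le2z_j^2+2r_jy_j^2$.
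\end{proof}

To apply this on the blocks, let
$$N_i:=\frac1{n_i}\sum_{j\in B_i}Z_j^2,\qquad\Omega_m:=\{N_i\le\kappa_i\ \mbox{ for all }i\ge m\},$$
and
$$W_m:=2\sum_{i<m}n_i\big(\tau^2\ell(i)+N_i\big)\max_{j\in B_i}\sigma_j^{-2}.$$
The random variable $W_m$ is finite and does not depend on $\hat x$ or $\delta$. By \eqref{crude},
\begin{equation}\label{low}
\sum_{i<m}\|x^\delta_{B_i,w}-P_{B_i}\hat x\|^2\le\delta^2W_m.
\end{equation}
We will use that the doubling condition makes $\ell$ polynomially bounded and gives $\sup_t\ell(ct)/\ell(t)<\infty$ for every $c\ge1$.

\begin{proposition}\label{blocks}
Assume \eqref{test}. The sum in \eqref{block} is almost surely finite. The events $\Omega_m$ do not depend on $\hat x$ or $\delta$, and $\PP(\Omega_m)\to1$ as $m\to\infty$. There is $C_0=C_0(\tau,\ell)$ such that, almost surely on $\Omega_m$ and for every $k\in\N$,
\begin{equation}\label{split}
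\|x^\delta-\hat x\|^2\le\delta^2W_m+C_0\frac{\delta^2k\,\ell(1+\log k)}{\sigma_k^2}+\sum_{j>k}\hat x_j^2.
\end{equation}
\end{proposition}

\begin{proof}
By the triangle inequality,
\begin{equation}\label{tail}
\Big|\Big(\frac1{n_i}\sum_{j\in B_i}y_j^2\Big)^{1/2}-\delta\sqrt{N_i}\Big|\le\frac{\|K\hat x\|}{\sqrt{n_i}}\to0.
\end{equation}
So the first case in \eqref{switch} occurs exactly if $\limsup_iN_i<\tau^2$. In particular $\kappa_i$ and $\Omega_m$ depend on $Z$ only. The inequalities of Markov and Jensen give
$$\PP(N_i>\ell(i))\le\frac{\sup_j\E\Psi(Z_j^2)}{\Psi(\ell(i))}.$$
By the Borel--Cantelli lemma, almost surely $N_i\le\ell(i)$ for all large $i$. In both cases of \eqref{switch} we therefore have $\limsup_iN_i/\kappa_i<1$ almost surely. This implies $\PP(\Omega_m)\to1$. Together with \eqref{tail} it also implies that $\mu^\delta=0$ on all but finitely many blocks.

For $j\in B_i$ let $r_j$ be the value $r_j(\mu^\delta)$ belonging to that block. On $\Omega_m$ and for $i\ge m$, \eqref{key} bounds the squared error on $B_i$ by $\sum_{B_i}r_j\hat x_j^2$, and it gives $\sum_{B_i}r_j\hat y_j^2\le4\kappa_in_i\delta^2$. Let $i(k)$ be the index of the block containing $k$. Then $\sum_{i\le i(k)}n_i\le\tau k$, and hence
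$$\sum_{i\ge m}\sum_{j\in B_i}r_j\hat x_j^2\le\frac{4\delta^2}{\sigma_k^2}\sum_{i\le i(k)}\kappa_in_i+\sum_{j>k}\hat x_j^2\le\frac{4\tau^3\delta^2k\,\ell(i(k))}{\sigma_k^2}+\sum_{j>k}\hat x_j^2.$$
Since $i(k)\le1+\log k/\log\tau$, adding \eqref{low} yields \eqref{split}.
\end{proof}

\subsection{Proof of Theorem \ref{conv}}

Choose $k$ with $\sum_{j>k}\hat x_j^2\le\varepsilon^2/2$. For fixed $m$ the other two terms in \eqref{split} tend to zero with $\delta$. Thus $\liminf_{\delta\to0}\PP(\|x^\delta-\hat x\|\le\varepsilon)\ge\PP(\Omega_m)$, and we let $m\to\infty$.\qed

\subsection{Proof of Theorem \ref{poly}}

\subsubsection{Part (b)}

Put $\Lambda=\log(\rho/\delta)$, $\varepsilon^2=\delta^2\ell(\Lambda)$ and $k=\lceil(\rho/\varepsilon)^{2\gamma}\rceil$. As $\delta/\rho\to0$ we have $\rho/\varepsilon\to\infty$ and $\log k=O(\Lambda)$, so that $\ell(1+\log k)=O(\ell(\Lambda))$. By \eqref{rate},
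$$\varepsilon^2k^{q+1}\le2^{q+1}R_\nu(\rho,\varepsilon)^2\qquad\mbox{and}\qquad\sum_{j>k}\hat x_j^2\le\rho^2k^{-\nu q}\le R_\nu(\rho,\varepsilon)^2.$$
Hence the last two terms in \eqref{split} add up to at most $C_1R_\nu(\rho,\varepsilon)^2$, with $C_1=C_1(\tau,\ell,\nu,q)$. For fixed $m$, the first term is at most $R_\nu(\rho,\varepsilon)^2$ with a probability tending to one, because $\delta/R_\nu(\rho,\varepsilon)\to0$. None of the events involved depends on $\hat x$. Letting $m\to\infty$ proves the claim with $C^2=C_1+1$.

\subsubsection{Part (a)}

Since $n_i\sim(\tau-1)\tau^{i-1}$, the assumption implies $N_i\to1$ almost surely. Thus $\kappa_i=\tau^2$ almost surely, and the events $\Omega_m':=\{\tau^{-2}\le N_i\le\tau^2\mbox{ for all }i\ge m\}$ satisfy $\PP(\Omega_m')\to1$.

Fix a block $B_i$ with $i\ge m$, and put $\Delta=\delta^2n_i$ and $s=\sum_{B_i}\hat y_j^2$. After a rescaling of $\mu$ we have $r_j(\mu)=(1-\mu\sigma_j^2)_+$, and $\mu^\delta$ is the smallest $\mu$ with $\sum_{B_i}r_j(\mu)y_j^2\le\tau^2\Delta$. Let $r^-(\mu)$ and $r^+(\mu)$ be the minimum and the maximum of $r_j(\mu)$ over $B_i$. The $\sigma_j^2$ vary on $B_i$ by a factor of at most $\tau^q$, so $1-r^+\ge\tau^{-q}(1-r^-)$ and therefore $r^+-r^-\le1-\tau^{-q}$. Define the deterministic quantities
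$$H(\mu):=\sum_{j\in B_i}r_j(\mu)\hat y_j^2,\qquad\mu_*:=\min\{\mu\ge0:H(\mu)+\tau^{-2}\Delta r^-(\mu)\le\tau^3\Delta\}.$$
The variable $X:=\sum_{B_i}r_j(\mu_*)\hat y_jz_j$ satisfies $\E X^2\le\delta^2H(\mu_*)\le\delta^2\tau^3\Delta$ by \eqref{white}. Hence the event $F_i:=\{2X\le-(\tau^3-\tau^2)\Delta\}$ has probability at most $4/(\tau(\tau-1)^2n_i)$.

On $\Omega'_m\setminus F_i$ we have $\mu^\delta\ge\mu_*$. This is trivial if $\mu_*=0$. Otherwise equality holds in the definition of $\mu_*$, and
$$\sum_{j\in B_i}r_j(\mu_*)y_j^2\ge H(\mu_*)+r^-(\mu_*)\tau^{-2}\Delta+2X=\tau^3\Delta+2X>\tau^2\Delta.$$
So, by \eqref{key}, the squared error on $B_i$ is at most $H(\mu_*)\max_{B_i}\sigma_j^{-2}$.

We have $H(\mu_*)\le r^+(\mu_*)s$ and $H(\mu_*)\le(\tau^3-\tau^{-2}r^-(\mu_*))\Delta$. For $s>0$ it follows that
$$H(\mu_*)\Big(\frac1s+\frac1\Delta\Big)\le\tau^3+r^+(\mu_*)-\tau^{-2}r^-(\mu_*)\le\tau^3+2-\tau^{-q}-\tau^{-2}=:c'.$$
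Consequently, and trivially also for $s=0$,
$$H(\mu_*)\le c'\frac{s\Delta}{s+\Delta}\le c'\big((1-b)^2s+b^2\Delta\big)\qquad\mbox{for every }b\in\R.$$
Let $f(t):=(1-t^{\nu q/2})_+$ and $k>0$, and take $b=f(\tau^{i-1}/k)$. For $j\in B_i$ we then have $1-b\le(j/k)^{\nu q/2}$, $b\le f(j/(\tau k))$ and $\max_{l\in B_i}\sigma_l^{-2}\le\tau^qj^q$. We sum over the blocks and use \eqref{low}. On $\Omega'_m\setminus\bigcup_{i\ge m}F_i$ this gives
\begin{align*}
\|x^\delta-\hat x\|^2&\le\delta^2W_m+c'\tau^q\Big(\rho^2k^{-\nu q}+\delta^2\sum_jj^qf\big(j/(\tau k)\big)^2\Big)\\
&\le\delta^2W_m+(1+o(1))\,c'\tau^{2q+1}\big(\rho^2k^{-\nu q}+I\delta^2k^{q+1}\big)
\end{align*}
as $k\to\infty$, where
$$I:=\int_0^1t^qf(t)^2\,dt=\frac{(\nu q)^2}{(q+1)(\nu q+2q+2)(\nu q+q+1)}.$$
For $k=t(\rho/\delta)^{2\gamma}$ the last bracket equals $(t^{-\nu q}+It^{q+1})R_\nu(\rho,\delta)^2$, and $\min_{t>0}(t^{-\nu q}+It^{q+1})=P_{\nu,q}^2$. Since $c_\tau^2=c'\tau^{2q+2}$, the spare factor $\tau$ absorbs the $o(1)$ and, with a probability tending to one, the term $\delta^2W_m$. The lower limit of the infimum in the theorem is therefore at least
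$$\PP(\Omega_m')-\sum_{i\ge m}\frac4{\tau(\tau-1)^2n_i},$$
which tends to one as $m\to\infty$.\qed

\subsection{Proof of Theorem \ref{lower}}

The noise will contain rare bursts on dyadic blocks, and a burst cannot be told from a signal. Choose a sequence $c_i\to\infty$ with $1\le c_i\le i$, and put
$$d_i^2:=c_i\ell(i),\qquad\pi_i:=\frac{\Psi(1)}{\Psi(4d_i^2)}.$$
By letting $c_i$ grow slowly enough we achieve $\sum_i\pi_i=\infty$ in case (a), and $i\pi_i\to\infty$ in case (b). Convexity gives $\pi_i\le1/(4d_i^2)$. Hence $\pi_i\to0$ and $\beta_i:=(1-\pi_id_i^2)^{1/2}\in(0,1]$.

Take random signs $\zeta_j,\epsilon_j$ and Bernoulli variables $\chi_i$ with $\PP(\chi_i=1)=\pi_i$, all independent, and define
$$Z_j:=\beta_i\zeta_j+\chi_id_i\epsilon_j\qquad\mbox{for }2^{i-1}\le j<2^i.$$
This is white noise. It belongs to $\mathcal Z_\Psi$, because $\E\Psi(Z_j^2)\le\Psi(1)+\pi_i\Psi(4d_i^2)=2\Psi(1)$. We write $\PP_0$ for probabilities under $\hat x=0$, and $T$ for $T_\delta(y^\delta)$.

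\begin{proposition}\label{burst}
For every event $E$ and every nonempty finite set $J\subset\N$,
$$\min_{i\in J}\PP_0(E\mid\chi_i=1)\le\PP_0(E)+\Big(\sum_{i\in J}\pi_i\Big)^{-1/2}.$$
\end{proposition}

\begin{proof}
Let $S=\sum_{i\in J}\chi_i$. By the Cauchy--Schwarz inequality,
$$\sum_{i\in J}\pi_i\big(\PP_0(E\mid\chi_i=1)-\PP_0(E)\big)=\operatorname{Cov}(1_E,S)\le\operatorname{Var}(S)^{1/2}\le\Big(\sum_{i\in J}\pi_i\Big)^{1/2}.$$
Divide by $\sum_{i\in J}\pi_i$.
\end{proof}

For signs $\epsilon_j'$ consider the solutions
$$x^{(i)}:=\sum_{2^{i-1}\le j<2^i}\frac{\delta d_i\epsilon_j'}{\sigma_j}v_j.$$
They satisfy $\|x^{(i)}\|\ge2M_i$ and $x^{(i)}\in\X_{\nu,\rho_i}$, where
$$M_i:=\tfrac12\delta d_i2^{(i-1)(q+1)/2},\qquad\rho_i:=\delta d_i2^{i/(2\gamma)}.$$
As $d_i$ is polynomially bounded, $\log(\rho_i/\delta)=O(i)$. Thus
\begin{equation}\label{ratio}
\frac{R^\ell_\nu(\rho_i,\delta)^2}{M_i^2}=2^{q+3}\Big(\frac{\ell(\log(\rho_i/\delta))}{c_i\ell(i)}\Big)^\theta\to0\qquad\mbox{as }i\to\infty,
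\end{equation}
uniformly in $\delta$ and in $\nu$ from a compact subset of $(0,\infty)$. For large $i$, therefore, $\|T-x^{(i)}\|\le CR^\ell_\nu(\rho_i,\delta)$ implies $\|T\|>M_i$.

Now draw the $\epsilon'_j$ uniformly at random, independently of $Z$. Conditionally on $\chi_i=0$, the data for $\hat x=x^{(i)}$ have the same law as the data for $\hat x=0$ conditionally on $\chi_i=1$. An infimum is at most an average, so for large $i$
\begin{equation}\label{swap}
\inf_{\hat x\in\X_{\nu,\rho_i}}\PP\big(\|T-\hat x\|\le CR_\nu^\ell(\rho_i,\delta)\big)\le\pi_i+\PP_0(\|T\|>M_i\mid\chi_i=1).
\end{equation}

\subsubsection{Part (a)}

Fix $\delta$ and $M>0$. Then $\rho_i\to\infty$, and $M_i\ge M$ for large $i$. Since $\sum_i\pi_i=\infty$, Proposition \ref{burst} gives
$$\liminf_{i\to\infty}\PP_0(\|T\|>M\mid\chi_i=1)\le\PP_0(\|T\|>M).$$
The right hand side tends to zero as $M\to\infty$, and the claim follows from \eqref{swap}.

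\subsubsection{Part (b)}

Let $\gamma_1<\gamma_0$ be the values of $\gamma$ at $\nu_1$ and $\nu_0$. Fix $\gamma_1<\gamma'<\gamma''<\gamma_0$ and put
$$J_\delta:=\{i\in\N:2\gamma'\log(1/\delta)\le i\log2\le2\gamma''\log(1/\delta)\}.$$
Because $i\pi_i\to\infty$, we have $\sum_{i\in J_\delta}\pi_i\to\infty$ as $\delta\to0$. The equation $\rho_i=1$ means $\gamma=i\log2/(2\log(1/(\delta d_i)))$. For small $\delta$ and all $i\in J_\delta$ it has a solution $\nu=\nu(i)\in[\nu_0,\nu_1]$, since $\log d_i=O(\log\log(1/\delta))$.

Put $M:=CR^\ell_{\nu_1}(1,\delta)$ and $E:=\{\|T\|>M\}$. For small $\delta$, \eqref{ratio} gives $M\le CR^\ell_{\nu(i)}(1,\delta)<M_i$ for all $i\in J_\delta$. Let $Q$ denote the double infimum in the theorem. Taking $\hat x=0$ and $\nu=\nu_1$ shows $\PP_0(E)\le1-Q$. By \eqref{swap} and Proposition \ref{burst},
$$Q\le\max_{i\in J_\delta}\pi_i+\min_{i\in J_\delta}\PP_0(E\mid\chi_i=1)\le1-Q+o(1).$$
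Hence $Q\le\frac12+o(1)$.\qed

\subsection{Proof of Theorem \ref{expo}}

Put $\Lambda=\log(\rho^2/\delta^2)$ and $k=\lfloor(\Lambda-\sqrt\Lambda)/a\rfloor$. Then $\delta^2\sigma_k^{-2}\le\rho^2e^{-\sqrt\Lambda}$, while $k\,\ell(1+\log k)$ grows at most polynomially in $\Lambda$. So the second term in \eqref{split} is $o(\rho^2\Lambda^{-p})$. For fixed $m$ the same is true of the first term, $\rho^2e^{-\Lambda}W_m$. The third term is at most
$$\rho^2(a(k+1))^{-p}\le\rho^2(\Lambda-\sqrt\Lambda)^{-p}=(1+o(1))\rho^2\Lambda^{-p}.$$
These bounds are uniform in $\hat x\in\X^{\log}_{p,\rho}$. Hence the lower limit of the infimum in the theorem is at least $\PP(\Omega_m)$, for every $m$.\qed

\subsection{Proof of Theorem \ref{kraft}}

For summable weights on $\N$ we introduce the modulus of continuity
$$\omega(\hat x)^2:=\sup\Big\{\sum_jh_j^2:\ |h_j|\le|\hat x_j|\mbox{ for all }j,\ \sum_jw_j\sigma_j^2h_j^2\le\delta^2\Big\}.$$

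\begin{proposition}\label{modulus}
For every white noise, every $\hat x\in\X$ and every $\eta>0$,
\begin{align*}
\PP\big(\|x^\delta_{\N,w}-\hat x\|\le2\omega(\hat x)\big)&\ge1-\sum_jw_j,\\
\PP\big(\|x^\delta_{\N,w}-\hat x\|\le(1+\eta)\omega(\hat x)\big)&\ge1-\sum_jw_j-\eta^{-2}\max_jw_j.
\end{align*}
\end{proposition}

\begin{proof}
By Markov's inequality, $\sum_jw_jZ_j^2\le1$ with probability at least $1-\sum_jw_j$, and then \eqref{key} holds. If moreover $U(\mu^\delta)\le c^2\delta^2$ with $c\ge1$, then $h_j=r_j(\mu^\delta)^{1/2}\hat x_j/c$ is admissible in the definition of $\omega$, and the error is at most $c\,\omega(\hat x)$. With $c=2$ this is the first claim.

For the second claim put $t=(1+\eta)\delta$. It remains to show that $\PP(U(\mu^\delta)>t^2)\le\eta^{-2}\max_jw_j$. The function $U$ is continuous and decreases to zero, so we may assume that $U(\mu_*)=t^2$ for some deterministic $\mu_*$; otherwise $U<t^2$ everywhere. Let $X:=\sum_jw_jr_j(\mu_*)\hat y_jz_j$. By \eqref{white},
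$$\E X^2=\delta^2\sum_jw_j^2r_j(\mu_*)^2\hat y_j^2\le\delta^2t^2\max_jw_j.$$
Thus $X>-\eta\delta t$ outside an event of probability at most $\eta^{-2}\max_jw_j$. In that case the Cauchy--Schwarz inequality gives
$$tD(\mu_*)^{1/2}\ge\sum_jw_jr_j(\mu_*)\hat y_jy_j=t^2+X>t\delta.$$
Hence $\mu^\delta>\mu_*$, and so $U(\mu^\delta)\le t^2$.
\end{proof}

The next proposition is the converse. It shows that each direction in which a method detects a signal uses up a definite share of the error probability.

\begin{proposition}\label{budget}
Fix a method, $\delta>0$, $\alpha\in(0,1)$ and a finite set $J\subset\N$. Let $b_0,b_j\ge0$ and $d_j>b_j+b_0$ for $j\in J$. Suppose that, under every white noise, the error is at most $b_0$ with probability at least $1-\alpha$ if $\hat x=0$, and at most $b_j$ with probability at least $1-\alpha$ if $\hat x=\pm d_jv_j$. Then
$$\sum_{j\in J}\frac{\delta^2}{\sigma_j^2d_j^2}\le\alpha.$$
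\end{proposition}

\begin{proof}
Multiplying Gaussian white noise by an independent, suitably scaled Bernoulli variable gives a white noise which vanishes with probability greater than $\alpha$. For $\hat x=\pm d_jv_j$, the event that it vanishes must intersect the event that the error is at most $b_j$. Therefore $\|T_\delta(\pm\sigma_jd_je_j)\mp d_jv_j\|\le b_j$, and thus
\begin{equation}\label{alarm}
\|T_\delta(\pm\sigma_jd_je_j)\|>b_0\qquad\mbox{for all }j\in J.
\end{equation}

Suppose that the sum exceeds $\alpha$. Choose $0\le\pi_j\le\delta^2/(\sigma_j^2d_j^2)$ for $j\in J$ with $\alpha<\sum_J\pi_j<1$, and put $\pi_0:=1-\sum_J\pi_j$. Let the sequence $(Z_l)$ take each of the two values $\pm\delta^{-1}\sigma_jd_je_j$ with probability $\pi_j/2$, for $j\in J$. With the remaining probability $\pi_0$, let it consist of independent centered Gaussian variables, with variance $(1-\pi_l\sigma_l^2d_l^2/\delta^2)/\pi_0$ for $l\in J$ and $1/\pi_0$ for $l\notin J$. This is white noise. For $\hat x=0$, \eqref{alarm} shows that the error exceeds $b_0$ with probability at least $\sum_J\pi_j>\alpha$, a contradiction.
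\end{proof}

We can now prove the theorem. For (a) it suffices, by Proposition \ref{modulus}, to show that $\omega(\hat x)^2\le\Phi(\hat x^2)$. All $s_j$ are positive, and the constraint in the definition of $\omega$ reads $\sum_jh_j^2/s_j\le1$. By truncation and scaling we may restrict the supremum to finitely supported $h$ with $\sum_jh_j^2/s_j<1$. For such $h$ choose $0<s_j'<s_j$ with $\sum_jh_j^2/s_j'\le1$. Concavity and $\Phi(0)=0$ give $\Phi(s_j'e_j)\ge s_j'$. The sequence $h^2$ is a convex combination of $0$ and the $s_j'e_j$, with coefficients $h_j^2/s_j'$ for the latter. Hence
$$\Phi(\hat x^2)\ge\Phi(h^2)\ge\sum_{j:h_j\ne0}\frac{h_j^2}{s_j'}\Phi(s_j'e_j)\ge\sum_jh_j^2.$$

For (b) choose a finite set $J$ and numbers $d_j>\sqrt{s_j}$ with $\sum_J\delta^2/(\sigma_j^2d_j^2)>\alpha$. By the definition of $s_j$ we have $b_j:=\Phi(d_j^2e_j)^{1/2}<d_j$. A method that guaranteed the bound $\Phi$ with probability $1-\alpha$ would contradict Proposition \ref{budget} with $b_0=0$.\qed

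\subsection{Proof of Theorem \ref{exact}}

\subsubsection{Part (a)}

Put $m=\lfloor\delta^{-2/(q+1)}\rfloor$ and $\varepsilon^2=\Gamma_*\delta^2\log(1/\delta)$. As $\delta\to0$,
$$\sum_jw_j\le\frac{1+\log m}{\Gamma_*\log(1/\delta)}\to\alpha\qquad\mbox{and}\qquad\max_jw_j\to0.$$
Let $\hat x\in\X_{\nu,\rho}$, and let $h$ be admissible in the definition of $\omega(\hat x)$. Then $\sum_{j\le m}j^{-(q+1)}h_j^2\le\varepsilon^2$ and $\sum_jj^{\nu q}h_j^2\le\rho^2$. Since $(q+1)\theta=\nu q(1-\theta)$, H\"older's inequality yields
$$\sum_{j\le m}h_j^2\le\Big(\sum_{j\le m}j^{-(q+1)}h_j^2\Big)^\theta\Big(\sum_{j\le m}j^{\nu q}h_j^2\Big)^{1-\theta}\le R_\nu(\rho,\varepsilon)^2.$$
Moreover $\sum_{j>m}h_j^2\le\rho^2\delta^{2\nu q/(q+1)}=o(R_\nu(\rho,\varepsilon)^2)$, because $\nu q/(q+1)>\theta$. Thus $\omega(\hat x)\le(1+o(1))R_\nu(\rho,\varepsilon)$ uniformly on $\X_{\nu,\rho}$. The claim follows from Proposition \ref{modulus} with $1<1+\eta<(\Gamma/\Gamma_*)^{\theta/2}$.

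\subsubsection{Part (b)}

Suppose that a method satisfies \eqref{property} for $\rho=1$, all $\nu>0$ and some $\Gamma<\Gamma_*$. Choose $\alpha'$ with $\alpha<\alpha'<\min(1,2/((q+1)\Gamma))$. We parametrize $\nu\in(0,\infty)$ by $\gamma\in(0,1/(q+1))$, and fix $0<\nu_0<\nu_1$ such that the corresponding compact interval $I$ of values of $\gamma$ has length $|I|>\alpha'\Gamma/2$.

Let $G_n$ be the set of $\gamma\in I$ for which the double supremum in \eqref{property} is at most $\alpha'$ for all $\delta\le1/n$. The sets $G_n$ increase to $I$, so their outer Lebesgue measures converge to $|I|$. We can therefore fix $n$ and $b>1$ such that the outer measure $g$ of $G_n$ satisfies
\begin{equation}\label{contra}
\frac{2g}{\Gamma b^{(\nu_0+1)q+1}}>\alpha'.
\end{equation}

Put $\varepsilon^2=\Gamma\delta^2\log(1/\delta)$ and $k(\gamma)=\varepsilon^{-2\gamma}$, so that
$$R_\nu(1,\varepsilon)^2=k(\gamma)^{-\nu q}=\varepsilon^2k(\gamma)^{q+1}.$$
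The set $J:=\{\lfloor k(\gamma)/b\rfloor:\gamma\in G_n\}$ is finite, and $\min J\to\infty$ as $\delta\to0$. For each $j\in J$ pick one $\gamma\in G_n$ with $j=\lfloor k(\gamma)/b\rfloor$, let $\nu$ be the corresponding smoothness, and set
$$b_j:=R_\nu(1,\varepsilon),\qquad d_j:=b^{\nu_0q/2}b_j.$$
Then $d_j\le(b/k(\gamma))^{\nu q/2}\le j^{-\nu q/2}$, that is, $\pm d_jv_j\in\X_{\nu,1}$. Further let $b_0:=R_{\nu_1+1}(1,\varepsilon)$. Since $b_0=o(\min_Jb_j)$, we have $d_j>b_j+b_0$ for all $j\in J$ if $\delta$ is small. At $\hat x=0$ we use \eqref{property} with smoothness $\nu_1+1$. So for small $\delta$ Proposition \ref{budget} applies, with $\alpha'$ in place of $\alpha$. Using $k(\gamma)<b(j+1)$, we obtain
$$\alpha'\ge\sum_{j\in J}\frac{\delta^2j^q}{b^{\nu_0q}\varepsilon^2(b(j+1))^{q+1}}=\frac{1+o(1)}{\Gamma b^{(\nu_0+1)q+1}\log(1/\delta)}\sum_{j\in J}\frac1j.$$
The intervals $[\log j,\log(j+1))$, $j\in J$, have lengths at most $1/j$, and they cover the set $\{2\gamma\log(1/\varepsilon)-\log b:\gamma\in G_n\}$. Therefore
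$$\sum_{j\in J}\frac1j\ge2g\log(1/\varepsilon)=(2+o(1))\,g\log(1/\delta).$$
For $\delta\to0$ the last two displays contradict \eqref{contra}.\qed

\end{document}
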